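# A Pattern Theorem for Longest Common Subsequences

Claude

*Autonomous unpublished manuscript*

### Exponentially many solutions and a nontrivial overlap for independent random strings

**Abstract.** Let $X$ and $Y$ be independent strings of $N$ and $\lfloor rN\rfloor$ letters, drawn i.i.d. from a common distribution that charges $S\ge2$ letters, and let $1/S<r<S$. We prove that, with probability exponentially close to one, any prescribed pair of words occurs a linear number of times, between common flanks, along every optimal or nearly optimal alignment of $X$ and $Y$. This holds for the Longest Common Subsequence (LCS) problem and for a one-parameter family of Needleman–Wunsch scores containing the edit distance. It follows that the number of LCSs is exponentially large for every alphabet size, as Boutet de Monvel found numerically. The same is true of the number of different words they spell. We also prove that the mean overlap of two uniformly chosen LCSs stays away from both $0$ and $1$. Convergence of the entropy per letter and of the overlap is not proved.

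## 1. Introduction

Let $X=X_1\dots X_N$ and $Y=Y_1\dots Y_M$ be strings over an alphabet of $S\ge 2$ letters, two of which we call $0$ and $1$. A *match* is a point $(i,j)$ with $X_i=Y_j$. A longest common subsequence (LCS) is a sequence of matches, strictly increasing in both coordinates, whose length $L$ is as large as possible. Different LCSs may spell the same word.

This is a problem of directed percolation. A *path* moves on $\{0,\dots,N\}\times\{0,\dots,M\}$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. We call the first coordinate the row and the second the column. Fix $0\le\theta<1$. The diagonal bond ending at $(i,j)$ has weight $1$ if $(i,j)$ is a match and weight $\theta$ otherwise. The other bonds, the gaps, have weight $0$. We write $w(\pi)$ for the weight of a path, and $W=W(X,Y)$ for the largest weight of a path from $(0,0)$ to $(N,M)$. For $\theta=0$ we have $W=L$.

Throughout, all letters are independent and have the same law, which gives positive probability to each of the $S$ letters. We take $M=\lfloor rN\rfloor$. By superadditivity $E(W)/N$ tends to a constant $\gamma(r)$ [2]. Most work on random strings concerns this constant, the rate of convergence to it [3], or the fluctuations of $L$.

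Much less is known about the solutions themselves. Boutet de Monvel [1] computed the whole set of LCSs for uniform letters and $r=1$. He considered their number ${\cal N}_{LCS}$ and the *overlap* $q=|\sigma_1\cap\sigma_2|/L$ of two LCSs chosen independently and uniformly. He reached the following conclusions.

i) ${\cal N}_{LCS}$ grows exponentially with $N$, so that the system violates Nernst's principle.

ii) The overlap approaches a value strictly between $0$ and $1$, about $0.675$ for $S=2$.

iii) If ${\cal N}_k$ counts the increasing sequences of $k$ matches, the limit of $N^{-1}E\ln(1+{\cal N}_{\lfloor xN\rfloor})$ should be discontinuous at $x=\gamma(1)$.

For models with independent weights, statements like i) are known. Duminil-Copin, Kesten, Nazarov, Peres and Sidoravicius [4] proved that directed last passage percolation with finitely valued i.i.d. weights has exponentially many optimal paths. See Nakajima [5] for first passage percolation. Jacquet [6] proved that first passage geodesics cross any admissible pattern a linear number of times. These arguments descend from Kesten's pattern theorem [7] and from the work of van den Berg and Kesten [8]. They modify the disorder near an optimal path, and use the fact that distant paths are unaffected.

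For random strings no modification is local in this sense. A letter of $X$ governs a whole row, which every path has to cross. After a few letters have been changed, the optimum may jump to a distant path.

The closest rigorous result is due to Houdré and Matzinger [9]. They show that a property which holds with high probability for short strings holds in most pieces of an optimal alignment. This does not produce a prescribed pattern, since that property would first have to be established for short strings. The alignment of a long constant block inserted into random strings is studied in [10], and uniqueness properties of optimal alignments in [11, 12]. Hauser and Matzinger [13, Section 1.6] report, as an empirical observation, that $01$ faces $10$ with positive frequency in binary optimal alignments. To our knowledge none of i)–iii) had been proved for uniform letters, for any $S$.

We prove a pattern theorem for random strings. Let $u$ and $v$ be words. A *copy* of $(u,v)$ on a path is a piece of the path, from $(i,j)$ to $(i',j')$ say, such that
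$$X_{i+1}\dots X_{i'}=\alpha u\alpha',\qquad Y_{j+1}\dots Y_{j'}=\alpha v\alpha'$$
for some possibly empty words $\alpha,\alpha'$. These words are the *flanks*, and the occurrences of $u$ and $v$ form the *core*. Copies are disjoint if they have no common bond. The flanks allow for ties. By (1) below, an optimal path can be rerouted at no cost inside a copy, so as to cross the core along any optimal path for $(u,v)$.

**Theorem 1.** *Let $0\le\theta<1$ and $1/S<r<S$, and let $u,v$ be any two words. There is $c>0$ such that, for large $N$, the following holds with probability at least $1-e^{-cN}$. Every path from $(0,0)$ to $(N,M)$ of weight at least $W-cN$ contains at least $cN$ disjoint copies of $(u,v)$.*

The range of $r$ is the interval between the two percolation transitions described in [1], and it cannot be enlarged (Section 6). The next two theorems concern the set of LCSs.

**Theorem 2.** *Let $\theta=0$ and $1/S<r<S$. There is $c>0$ such that, for large $N$, with probability at least $1-e^{-cN}$:*

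*(a) the LCSs of $X$ and $Y$ spell at least $e^{cN}$ different words, and in particular ${\cal N}_{LCS}\ge e^{cN}$;*

*(b) the overlap satisfies $q\le1-c$ with conditional probability at least $1-e^{-cN}$ given $X,Y$.*

*Moreover $N^{-1}E\ln(1+{\cal N}_{\lfloor xN\rfloor})$ has lower limit at least $c$ if $\gamma(r)-c<x<\gamma(r)$, and tends to $0$ if $x>\gamma(r)$.*

**Theorem 3.** *Let $\theta=0$ and $1/S<r<S$, and let $\langle q\rangle$ be the mean overlap given $X,Y$. For every $\varepsilon>0$ there is $q_0>0$ such that $\limsup_N P(\langle q\rangle<q_0)\le\varepsilon$. Hence, with Theorem 2,*
$$0<\liminf_N E\langle q\rangle\le\limsup_N E\langle q\rangle<1 .$$

The proof of Theorem 1 starts by charging paths a small penalty for each copy. A finite size estimate reduces the problem to finding $N^{19/20-o(1)}$ copies on the penalized optimal path, for a single large $N$. We can therefore afford to modify of order $\ln N$ letters at a time. We overwrite a piece of $X$ by the piece of $Y$ aligned with it. No path gains more from this than the optimal one, so only nearly optimal paths can keep up. These occupy a bounded number of narrow strips, and in most places none of them keeps up. The optimal path then leads by a margin that survives the insertion of $u$ and $v$.

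We finish by relating $\theta$ to Needleman–Wunsch alignment [14]. In the parametrization of [1] one maximizes $N_+-\epsilon N_g$, where $N_+$ counts matches and $N_g$ gaps. This score equals $(1+2\epsilon)w-\epsilon(N+M)$ with $\theta=2\epsilon/(1+2\epsilon)$. Theorem 1 thus covers every $\epsilon\ge0$. The edit distance with unit costs corresponds to $\theta=1/2$.

## 2. The average weight of an optimal path.

We write $W(x,y)$ for the optimal weight of two words, $W(z,z')$ for the optimal weight between lattice points $z\le z'$, and $|z|=z_1+z_2$. The letters $c,C$ denote positive constants independent of $N$. "With high probability" means with probability tending to $1$.

We use McDiarmid's inequality [15]. If $Z$ is a function of $n$ independent variables, and changing one of them changes $Z$ by at most $d$, then
$$P(Z-EZ\ge s)\le \exp\big(-2s^2/(nd^2)\big).$$

Two deterministic facts are needed. Adding a letter raises $W$ by at most $1$, so it is always optimal to match equal first letters or equal last letters. Hence
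$$W(\alpha u\alpha',\alpha v\alpha')=|\alpha|+|\alpha'|+W(u,v).\tag{1}$$
The second fact is the triangle inequality for the edit metric, in the form
$$W(y,y')-W(x,y')\le |y|-W(x,y).\tag{2}$$
To check it, take optimal paths for $(x,y)$ and $(y,y')$, and let $a,a'$ be the weights they give to one letter of $y$. If this letter lies on a diagonal bond in both paths, align its two partners with each other. This gives weight at least $a+a'-1$. Otherwise $a+a'-1\le0$. Summing over the letters of $y$ gives (2).

Every copy of $(0u,0v)$ is a copy of $(u,v)$, so we assume that $u$ and $v$ are nonempty. Let $\nu(\pi)$ be the largest number of disjoint copies on $\pi$. It is at most the number of letters of either string spanned by $\pi$. For a concatenation,
$$\nu(\pi_1)+\nu(\pi_2)\le\nu(\pi_1\pi_2)\le\nu(\pi_1)+\nu(\pi_2)+1.\tag{3}$$
This gives the following rule.

**Replacement rule.** *If a piece of a path, together with the letters it spans, is replaced by another, and both pieces span at most $n$ letters of the first string, then $\nu$ changes by at most $n+2$.*

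For $0\le t\le1$ put
$$w_t(\pi)=w(\pi)-t\nu(\pi),\qquad W^t=\max_\pi w_t(\pi).$$
When a letter is deleted, a path is adapted by removing the gap that carries this letter, or by turning the diagonal bond that carries it into a gap. This lowers $w_t$ by at most $4$. In the same way, inserting or changing one letter changes $W^t$ by at most $4$. For $t=0$ these bounds are $1$.

### 2.1 A finite size estimate.

Let $F_t(z)$ be the mean of $W^t$ for strings of lengths $z=(z_1,z_2)$. On the quadrant define
$$g_t(z)=\limsup_{K\to\infty}F_t(\lfloor Kz\rfloor)/K .$$
This function is homogeneous and $4$-Lipschitz. We write $g=g_0$, so that $\gamma(s)=g(1,s)$. By superadditivity $g$ is a limit, it is concave, and $F_0\le g$. It is also symmetric, nondecreasing and $1$-Lipschitz in each coordinate, and positive in the open quadrant.

The next bound is proved by a block argument of the kind used in [3]. What matters here is that it is uniform in $t$ and in the direction.

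**Lemma 1.** *There is an absolute constant $C$ such that $g_t(z)\le F_t(z)+C|z|^{3/4}$ for all $t\in[0,1]$ and all integer points $z\geq 0$.*

*Proof.* Exchanging the strings if necessary, let $z=(n,sn)$ with $n\ge1$ and $s\le1$. Put $k=\lceil n^{2/3}\rceil$. Let $\hat F$ be the least concave majorant of $j\mapsto F_t(k,j)$, and note that $|F_t(k,j)|\le k$.

Let $B$ be a multiple of $n$, and cut a path from $0$ to $(Bk,sBk)$ into $B$ pieces of $k$ rows. There are at most $(e(k+1))^B$ possible sequences of cut points. By (3), $W^t$ is at most the maximum, over these sequences, of the sum of the $B$ penalized optimal weights. Each sum has mean at most $B\hat F(sk)$ and depends on at most $2Bk$ letters. By McDiarmid's inequality the maximum has mean at most $B\hat F(sk)+CB\sqrt{k\ln(3k)}$. Hence
$$k\,g_t(1,s)\le\hat F(sk)+C\sqrt{k\ln (3k)} .$$

The number $\hat F(sk)$ is the supremum of $(1-\mu)F_t(k,j)+\mu F_t(k,j')$ over the convex combinations $(1-\mu)j+\mu j'=sk$. Given such a combination, join $0$ to $z$ through $\lfloor(1-\mu)n/k\rfloor$ rectangles of size $(k,j)$, then $\lfloor\mu n/k\rfloor$ rectangles of size $(k,j')$, and a last rectangle with at most $2k$ rows. By (3),
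$$F_t(z)\ge (n/k)\hat F(sk)-4k-n/k .$$
The two inequalities give $g_t(z)-F_t(z)\le Cn^{2/3}\sqrt{\ln(3n)}$. ∎

By Lemma 1, McDiarmid's inequality and a union bound, with high probability all lattice points $z\le z'$ satisfy
$$|W(z,z')-g(z'-z)|\le C|z'-z|^{3/4}+\ln^3N.\tag{4}$$

### 2.2 The percolation transition.

**Lemma 2.** *We have $\gamma(s)=1$ for $s\ge S$ and $\gamma(s)<1$ for $s<S$. The function $\gamma$ is not affine on any interval $[s,S]$ with $s<S$.*

*Proof.* Embed $X$ greedily into $Y$, matching each letter with its next occurrence. The waiting times are i.i.d. with mean $S$. This proves the first claim, as in [1].

Let $s<S$. A path from $0$ to $(n,\lfloor sn\rfloor)$ of weight at least $(1-(1-\theta)\eta)n$ has at least $(1-\eta)n$ matches. Fix $\lceil(1-\eta)n\rceil$ positions of $X$. Their letters embed into the first $sn$ letters of $Y$ only if the greedy waiting times add up to at most $sn$. This has probability at most $e^{-cn}$, uniformly for small $\eta$. If $\eta$ is small enough there are at most $e^{cn/2}$ sets of positions. Hence $\gamma(s)<1$.

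Now treat $X$ in groups of $K+1$ letters. If a group is $01^K$ and the next $K$ unused letters of $Y$ are all $1$, skip the $0$ and match these ones. Let $\beta_K>0$ be the probability of this event. In all other cases embed the group greedily. The number of letters of $Y$ used is a stopping time, so successive groups are i.i.d.

In the exceptional case the greedy rule would have used at least $2K+1$ letters of $Y$, whereas we use $K$. A group therefore uses on average at most $(S-\beta_K)(K+1)$ letters of $Y$, and it has mean weight $K+1-\beta_K$. Thus
$$\gamma(S-\beta_K)\ge1-\beta_K/(K+1).$$
Since $\beta_K\to0$, an affine piece of $\gamma$ ending at $S$ would have slope $0$. This contradicts the second claim. ∎

A *sector* is a set $\{z:\ 1/s\le z_2/z_1\le s\}$ in the open quadrant, with $1\le s<S$. By Lemma 2 and symmetry, for each sector there is $\delta>0$ such that, on this sector,
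$$2\delta z_1\le g(z)\le\min(z_1,z_2)-2\delta z_1.\tag{5}$$

**Lemma 3.** *For each sector $I$ there are a sector $I'\supset I$ and $\eta_0>0$ with the following property. For every $V\in I$ there is a linear form $\lambda\ge g$ with $\lambda(V)=g(V)$, such that $\lambda(z)-g(z)\ge\eta_0|z|$ for all $z$ in the quadrant outside $I'$.*

*Proof.* Let $\lambda$ be a supergradient of $g$ at $V$. By homogeneity $\lambda\ge g$ and $\lambda(V)=g(V)$. Its coefficients lie in $[0,1]$.

If the lemma failed, compactness would give $V\in I$, such a form $\lambda$, and a nonzero $z$ outside every sector with $\lambda(z)=g(z)$. By symmetry suppose $z_2\ge Sz_1$. The nonnegative convex function $\lambda-g$ vanishes on the cone spanned by $V$ and $z$. Then $\gamma$ is affine on $[V_2/V_1,S]$, contrary to Lemma 2. ∎

### 2.3 Regular blocks.

Divide $X$ into consecutive *$k$-blocks* of $k$ letters, ignoring an incomplete last block. A path *enters* row $i$ at its first vertex $(i,j_i)$ on that row. Its *window* in the block $x=X_{i+1}\dots X_{i+k}$ is the interval $(j_i,j_{i+k}]$. We use the same term for the word $y$ that $Y$ carries on this interval.

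Let $w'$ be the weight of the path between these two entry points. The path is *$\delta$-regular* in the block if
$$|y|\le Sk\quad\text{and}\quad \delta k\le w'\le W(x,y)\le\min(k,|y|)-\delta k.\tag{6}$$
The following lemma is close to [9, Theorem 2.2].

**Lemma 4.** *For each sector $I$ there is $\delta=\delta(I)>0$, and for each $\varepsilon>0$ there are then $k_0$ and $\eta>0$, such that the following holds with high probability for any $k=k(N)\ge k_0$. Suppose that a piece of a path runs between two entry points across $B$ consecutive $k$-blocks, with $Bk\ge\ln^2N$. If it has displacement $V\in I$ and weight at least $g(V)-\eta Bk$, then it is $\delta$-regular in all but at most $\varepsilon B$ of these blocks.*

*Proof.* Take $I'$, $\eta_0$ and $\lambda$ from Lemma 3, and $\delta$ from (5) for $I'$. Choose $\eta$ with $\sqrt\eta<\min(\eta_0,\delta,\varepsilon/3)$. For the $b$-th block let $x_b,y_b,w_b$ be the two words and the weight of the path. Put
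$$z_b=(k,|y_b|),\qquad U_b=\big(W(x_b,y_b)-F_0(z_b)\big)_+ .$$

For fixed cut points, $\sum_b U_b$ has mean at most $CB\sqrt k$ and depends on at most $(S+1)Bk$ letters. For large $k$ it therefore exceeds $\eta Bk$ with probability at most $e^{-c\eta^2Bk}$. Given $B$, there are at most $CN^2(e(Sk+1))^B$ choices of cut points. So, if $k_0$ is large, with high probability $\sum_bU_b\le\eta Bk$ for all the pieces considered.

Put $d_b=\lambda(z_b)-w_b+U_b$. Then
$$d_b\ge\lambda(z_b)-g(z_b)\ge0,\qquad d_b\ge g(z_b)-w_b,\qquad \sum_bd_b\le2\eta Bk .$$
Apart from at most $3\sqrt\eta B$ blocks, both $d_b$ and $U_b$ are at most $\sqrt\eta k$. In such a block $z_b\in I'$, and
$$g(z_b)-\delta k\le w_b\le W(x_b,y_b)\le g(z_b)+\delta k .$$
Now (5) gives (6). ∎

## 3. The competitors of an optimal path.

From now on $1/S<r<S$ and $0\le t\le N^{-1/10}$. Put $D=4(|u|+|v|)+2$. A *competitor* is a path from $(0,0)$ to $(N,M)$ with $w_t\ge W^t-D$.

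### 3.1 Their directions.

Consider a piece of a competitor from $z$ to $z'$, with displacement $V=z'-z$. By the replacement rule its weight is at least $W(z,z')-D-t(|V|+2)$. Also $t|V|\le C|V|^{9/10}$. On the event (4), every such piece with $|V|\ge\ln^4N$ therefore has weight at least
$$g(V)-C|V|^{9/10}.\tag{7}$$

**Lemma 5.** *For each $0<a<1$ there is a sector $I_a$ such that, with high probability, every piece of every competitor whose displacement $V$ has $|V|\ge N^a$ satisfies $V\in I_a$.*

*Proof.* Assume (4). We treat the exponents $a_n=(19/20)^n$ by induction.

Suppose that a piece with displacement $z$, where $|z|\ge N^{a_{n+1}}$, lies inside a piece with displacement $V$. Suppose also that $|V|\le CN^{a_n}$ and that $V$ belongs to a sector $I$. Take $\lambda$ from Lemma 3. Apply (7) to the larger piece, and (4) to its three parts. This gives
$$g(V)-C|V|^{9/10}\le\lambda(V-z)+g(z)+C|V|^{9/10}.$$
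Hence $\lambda(z)-g(z)\le C|V|^{9/10}=o(|z|)$, and $z\in I'$ for large $N$.

For $n=0$ take the whole path as the larger piece. For $n\ge1$, the pieces with $|z|\ge N^{a_n}$ are covered by the induction hypothesis. Any shorter piece lies in one with $N^{a_n}\le|V|\le N^{a_n}+2$, to which the hypothesis applies. ∎

Fix a sector with $(1,r)$ in its interior, and let $\delta_0$ be its constant in Lemma 4. If $k\le\ln N$, Lemma 5 shows that the part of a competitor after the last complete $k$-block has length less than $\sqrt N$. By (7), Lemma 4 applies to the rest of the path. We obtain the following statement.

**(R)** *For each $\varepsilon>0$ there is $k_0$ such that, for any $k=k(N)$ in $[k_0,\ln N]$, with high probability every competitor is $\delta_0$-regular in all but a fraction $\varepsilon$ of the $k$-blocks.*

### 3.2 Their number.

Fix $\delta>0$ and a large constant $k$. Put $\rho=e^{-\delta^2k/128}$ and $J=S^k$. A set ${\cal B}$ of words of length $k$ is *thin* if a random word belongs to it with probability at most $\rho$. We say that ${\cal B}$ *catches* a word $y$ if it contains every word of length $k$ that agrees with $y$ in the first $\min(k,|y|)$ letters. A given thin set catches a random word of any given length with probability at most $\rho$.

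For the $b$-th $k$-block $x_b$, let ${\cal B}_b$ be the set of words of length $k$ whose substitution for $x_b$ raises $W^t$ by at least $\delta k/2$.

Let $B\ge1$, and let $A_1,\dots,A_J$ be disjoint, possibly empty, intervals of positions of $Y$, of total length at most $8SJBk$. We define an event ${\cal E}(A_1,\dots,A_J)$, which depends only on the letters in these intervals. It occurs if one can choose $B$ thin sets, and divide each interval into $B$ consecutive windows, so that at least $JB/2$ of the windows are caught by the thin set with the same index.

**Lemma 6.** *If $k$ is large enough, depending on $\delta$ and $D$, then for large $N$:*

*(a) each ${\cal B}_b$ is thin with probability at least $1-\rho$;*

*(b) if a competitor is $\delta$-regular in block $b$, then ${\cal B}_b$ catches its window;*

*(c) $P({\cal E}(A_1,\dots,A_J))\le e^{-B}$.*

*Proof.* (a) Condition on the letters outside the block. The change in $W^t$ caused by substituting an independent random word has mean zero, and it depends on $2k$ letters. It is at least $\delta k/2$ with probability at most $e^{-\delta^2k/64}=\rho^2$. Markov's inequality gives (a).

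(b) Let $y$ be the window. If $\xi$ agrees with $y$ in the first $\min(k,|y|)$ letters, then $W(\xi,y)=\min(k,|y|)$. Substitute $\xi$ for $x_b$ and reroute the competitor inside the block. By (6) its weight rises by at least $\delta k$. So $W^t$ rises by at least $\delta k-D-t(k+2)\ge\delta k/2$.

(c) There are at most $2^{JB}$ choices of the thin sets, $(e(8Sk+1))^{JB}$ divisions, and $2^{JB}$ choices of the windows to be caught. For each choice the windows are independent. The probability is thus at most $\big(4e(8Sk+1)\sqrt\rho\big)^{JB}$, which is at most $e^{-B}$ for large $k$. ∎

The thin sets in (c) are arbitrary. This lets us apply the bound to the sets ${\cal B}_b$, although they depend on all of $Y$.

We call the $\ell$-blocks, for a larger length $\ell$, *bands*. A vertex lies in a band if its row lies between the two bounding rows of the band, inclusive.

**Lemma 7.** *Let $0<a<1$ and $\varepsilon>0$. There are constants $k$ and $J$ such that the following holds for large $N$, whenever $\ell$ is a multiple of $k$ with $N^a\le\ell\le2N^a$. For each band, with probability at least $1-\varepsilon$, the vertices of all competitors in that band have their columns in a union of $J$ intervals of length at most $3S\ell$.*

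*Proof.* Take $\delta=\delta(I_a)$. Take $k$ large enough for Lemma 6, for Lemma 4 with exceptional fraction $1/4$, and to ensure $4\rho\le\varepsilon/2$. Put $B=\ell/k$.

By Lemmas 4 and 5 and (7), with high probability every competitor moves by at most $S\ell$ columns in each band, and is $\delta$-regular in at least three quarters of its $k$-blocks. By Lemma 6(c), with high probability none of the at most $(M+1)^{2J}$ events ${\cal E}$ occurs. By Lemma 6(a), with probability at least $1-4\rho$, at least three quarters of the sets ${\cal B}_b$ in the given band are thin.

On these events no $J$ competitors have pairwise disjoint windows in the band. Indeed, by Lemma 6(b), each of them would be caught by a thin set in at least half of the blocks. Replacing the other sets by the empty set, we would find that ${\cal E}$ occurs.

A maximal family of disjoint windows of competitors thus has fewer than $J$ members. The window of every competitor is nonempty and meets one of them. Extending each member by $S\ell$ on both sides gives the required intervals. ∎

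### 3.3 Contested blocks.

Let $\pi$ be the first path, in some fixed order, that maximizes $w_t$. Let $m=\lfloor\kappa\ln N\rfloor$, where $0<\kappa\le1$.

Consider an $m$-block $x=X_{i+1}\dots X_{i+m}$ in which $\pi$ is $\delta_0$-regular, with window $y$. We call the block *contested* if some competitor passes through two points $(i,j)$ and $(i+m,j')$ with the following properties. The interval $[j,j']$ is disjoint from the closed interval of columns spanned by $y$, and the word $y'=Y_{j+1}\dots Y_{j'}$ satisfies
$$W(y,y')-W(x,y')\ge|y|-W(x,y)-D.\tag{8}$$
Thus (2) is nearly an equality. If $x$ were overwritten by $y$, this competitor would gain almost as much as $\pi$.

**Lemma 8.** *For each $\kappa$, the expected fraction of contested $m$-blocks tends to $0$.*

*Proof.* For large $N$, (6) and (8) imply
$$W(y,y')-W(x,y')\ge(|y|-m)_++\delta_0m/2.\tag{9}$$
Fix any word $y'$. Let $x$ and $y$ be independent random words of given lengths $m$ and $|y|\le Sm$. The left side of (9) has mean at most $(|y|-m)_+$. So (9) has probability at most $e^{-c_1m}$, where $c_1=\delta_0^2/(2(S+1))$.

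Fix $\varepsilon>0$, and apply Lemma 7 with $a=c_1\kappa/10$ and with $\ell$ a multiple of $km$. Note that $c_1$ does not depend on $a$. Suppose that a band satisfying the conclusion of that lemma has at least $\varepsilon\ell/m$ contested blocks. Then in $h=\lceil\varepsilon\ell/(2m)\rceil$ of them $y'$ lies on the same side of $y$.

There are $N^{O(1)}$ ways to specify the band, the side and the $J$ intervals. There are then at most $(C\ell)^{5h}$ ways to specify the $h$ blocks and the end points of $y$ and $y'$ in each. Here we use that $\pi$ is itself a competitor.

Fix such a specification, in which the windows $y$ are disjoint and ordered like their blocks. Suppose that the words $y'$ lie to the left, and reveal both strings from left to right. When we reach one of the specified pairs $(x,y)$, its word $y'$ and the events (9) for all earlier pairs are determined, while $x$ and $y$ are still unrevealed. So all $h$ events (9) occur with probability at most $e^{-c_1mh}$. For the other side, reveal from right to left.

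The total probability is at most
$$N^{O(1)}\big(CN^{5a-c_1\kappa}\big)^h,$$
which tends to $0$ because $h\to\infty$. The expected fraction of contested blocks is therefore at most $2\varepsilon+o(1)$. ∎

## 4. Insertion of a pattern.

### 4.1 Rigid words.

Lemma 8 deals with paths that pass far from $\pi$. For nearby paths we need to know that a random word aligns badly with its own shifts. Given $\zeta>0$, call a word $y$ of length $n$ *rigid* if every path for the pair $(y,y)$ of weight greater than $(1-\zeta)n$ uses more than $3n/4$ bonds of the main diagonal.

**Lemma 9.** *For $\zeta$ small enough and $n$ large, a random word of length $n$ is rigid with probability at least $1-e^{-cn}$.*

*Proof.* Put $\zeta'=\zeta/(1-\theta)$ and assume $\zeta'\le1/20$. A path violating rigidity has at least $(1-\zeta')n$ matches, and at least $n/5$ of them lie off the main diagonal. Its matches are determined by the rows and columns they omit. There are thus at most $\big(\sum_{i\le\zeta'n}\binom ni\big)^2$ possibilities for them.

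The off-diagonal matches $(i,j)$ define an increasing partial injection $i\mapsto j$ without fixed points. Such a map has no cycles, so the corresponding equalities $y_i=y_j$ form a forest. They all hold with probability at most $p_{\max}^{n/5}$, where $p_{\max}<1$ is the largest letter probability. For small $\zeta$ the union bound gives the lemma. ∎

### 4.2 The modification.

Fix such a $\zeta$, and let $p_{\min}$ be the smallest letter probability. Choose an integer $R\ge2$, and then $\kappa$, so that
$$\zeta\delta_0R\ge3S,\qquad SR\kappa\ln(1/p_{\min})\le1/20 .$$
Take $t=N^{-1/10}$ and $m=\lfloor\kappa\ln N\rfloor$.

Arrange the $m$-blocks into consecutive groups of $R$. Write the letters of $X$ in a group as $x=x_1\dots x_R$, and the corresponding windows of $\pi$ as $y=y_1\dots y_R$. The group is *good* if $\pi$ is $\delta_0$-regular in each of its blocks, none of them is contested, and $y$ is rigid.

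When all the blocks are regular, $n=|y|$ lies between $\delta_0Rm$ and $SRm$. By Lemma 9, the expected number of non-rigid factors of $Y$ with such a length is $O(Nme^{-cm})=o(N/m)$. Together with (R) and Lemma 8, this gives for large $N$
$$E(\text{number of good groups})\ge N/(2Rm).\tag{10}$$

Given a good group, write $X=X^-xX^+$ and $Y=Y^-yY^+$. Split $y=y^-y^+$ with $|y^-|=\lfloor n/2\rfloor$. The modified strings are
$$\tilde X=X^-\,y^-u\,y^+\,X^+,\qquad \tilde Y=Y^-\,y^-v\,y^+\,Y^+ .$$

**Lemma 10.** *For large $N$, every path maximizing $w_t$ for $(\tilde X,\tilde Y)$ contains a copy of $(u,v)$ whose core is the inserted pair, and whose flanks are a suffix of $y^-$ and a prefix of $y^+$.*

*Proof.* In this proof $W^t$ refers to $(X,Y)$. Each rerouting below involves $O(m)$ rows, so by the replacement rule it changes $t\nu$ by $o(1)$. Put
$$\Delta_b=|y_b|-W(x_b,y_b),\qquad\Delta=\sum_{b=1}^R\Delta_b .$$

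Inside the group $\pi$ has weight at most $n-\Delta$. Replace this part by one which matches $y^-$ and $y^+$ with themselves and crosses the core by gaps. This gives a path for $(\tilde X,\tilde Y)$ with $w_t\ge W^t+\Delta-o(1)$.

Let $\tilde\pi$ maximize $w_t$ for $(\tilde X,\tilde Y)$, and delete the letters of $u$ and $v$ one at a time. This turns $\tilde\pi$ into a path $\pi'$ for the intermediate pair $(X^-yX^+,Y)$. By the choice of $D$,
$$w_t(\pi')\ge W^t+\Delta-D+1.\tag{11}$$

Let $\tau$ be any path joining the corners for the intermediate pair, and let $y'_b$ be its window over the rows occupied by $y_b$. Replace these $R$ pieces by optimal paths for $(x_b,y_b')$. This gives a path $\tau^0$ for $(X,Y)$, and
$$w_t(\tau)\le w_t(\tau^0)+\sum_{b=1}^R\big[W(y_b,y'_b)-W(x_b,y'_b)\big]+o(1).\tag{12}$$
By (2) the $b$-th bracket is at most $\Delta_b$. In particular
$$w_t(\tau)\le W^t+\Delta+1\quad\text{for every }\tau.\tag{13}$$

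Now take $\tau=\pi'$. Comparing (11) and (12), we see that $\tau^0$ is a competitor, and that the $b$-th bracket is at least $\Delta_b-D$ for every $b$. This is (8). Since no block of the group is contested, the closed column intervals of $y_b'$ and $y_b$ meet.

Consider the $n\times n$ square formed by the two occurrences of $y$ in the intermediate pair. We have just shown that $\pi'$ has a vertex $z$ in the corner square $y_1\times y_1$ and a vertex $z'$ in the opposite corner square $y_R\times y_R$. One can go from $z$ to $z'$ along the main diagonal, with gaps at both ends, and collect weight at least $n-2Sm$. By (11) and (13), the weight of $\pi'$ between $z$ and $z'$ is therefore at least
$$n-2Sm-D-1>(1-\zeta)n ,$$
where we used $\zeta n\ge3Sm$.

Since $y$ is rigid, $\pi'$ uses more than $3n/4$ bonds of the main diagonal. So it has a vertex on this diagonal strictly before the point of insertion, and another strictly after it. Neither lies on the row or the column where letters were deleted. They therefore come from the corresponding vertices of $\tilde\pi$, and the piece of $\tilde\pi$ between these is the required copy. ∎

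### 4.3 Proof of Theorem 1.

We count the ways in which a pair $(\tilde X,\tilde Y)$ can arise. Its lengths are
$$z_n=(N-Rm+n+|u|,\ M+|v|),$$
and they determine $n$. Let $\tilde\pi$ be its first maximizer of $w_t$.

The copy given by Lemma 10 has at most $Cm$ bonds. Call such copies short. A maximal disjoint family of short copies on $\tilde\pi$ has at most $\nu(\tilde\pi)$ members, and every short copy shares a bond with one of them. Counting the two end points and the position of the core, we find at most $Cm^3\nu(\tilde\pi)$ possible positions for the inserted pair.

This position determines the group, the string $Y$, and the words $X^\pm$. Only $x$ remains unknown. Summing over $x$, the total probability of the corresponding pairs $(X,Y)$ is at most
$$p_{\min}^{-(n+|u|+|v|)}\le CN^{1/20}$$
times the probability of $(\tilde X,\tilde Y)$ for random strings of lengths $z_n$. Writing $E_n$ for the mean over such strings, we get from (10)
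$$\frac N{2Rm}\le Cm^3N^{1/20}\sum_{n\le SRm}E_n\,\nu(\tilde\pi).$$
So $E_n\nu(\tilde\pi)\ge cN^{19/20}/\ln^5N$ for some $n$.

For any pair of strings, a maximizer $\tilde\pi$ of $w_t$ satisfies $W\ge w(\tilde\pi)=W^t+t\nu(\tilde\pi)$. Hence, for this $n$ and large $N$,
$$F_0(z_n)-F_t(z_n)\ge cN^{17/20}/\ln^5N\ge N^{4/5}.$$
Lemma 1 and $F_0\le g$ now give
$$g_t(z_n)\le g(z_n)-N^{4/5}+CN^{3/4}.$$
The point $z_n$ is within $O(\ln N)$ of $(N,rN)$, and $g,g_t$ are homogeneous and uniformly Lipschitz. For one sufficiently large value of $N$ we therefore obtain a number $t>0$ such that
$$4\eta:=g(1,r)-g_t(1,r)>0 .$$

Keep this $t$ fixed and let $N\to\infty$. By McDiarmid's inequality, with probability at least $1-e^{-cN}$,
$$W\ge(g(1,r)-\eta)N\quad\text{and}\quad W^t\le(g_t(1,r)+\eta)N .$$
On this event every path $\tau$ with $w(\tau)\ge W-\eta N$ satisfies
$$t\,\nu(\tau)\ge w(\tau)-W^t\ge\eta N .$$
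This proves Theorem 1. ∎

## 5. The entropy and the overlap of the solutions.

In this section $\theta=0$. The matches used by an optimal path form an LCS, and every LCS arises in this way.

### 5.1 Proof of Theorem 2.

Apply Theorem 1 to $(u,v)=(01,10)$, and let $c_0$ be its constant. With probability at least $1-e^{-c_0N}$, an optimal path contains $h\ge c_0N$ disjoint copies. By (1), inside each copy we may match the flanks with themselves, and match either the two letters $0$ or the two letters $1$ of the core. This gives $2^h$ LCSs. The rank of each core letter in the resulting word does not depend on the choices made. The $2^h$ words are therefore different, which proves (a).

Fix an LCS $\sigma_1$. An LCS whose overl with $\sigma_1$ exceeds $1-\eta$ is determined by three sets of size at most $\eta N$: the matches of $\sigma_1$ that it omits, the rows of its other matches, and their columns. There are at most $\big(\sum_{i\le\eta N}\binom{SN}i\big)^3$ such LCSs. For small $\eta$ this is less than $2^{c_0N/2}$, and (b) follows.

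Let $\gamma(r)-c_0/2<x<\gamma(r)$. With high probability $xN\le L\le(\gamma(r)+c_0/4)N$. Truncate the $2^h$ LCSs to their first $\lfloor xN\rfloor$ matches. This removes at most $3c_0N/4+1$ cores, so ${\cal N}_{\lfloor xN\rfloor}\ge2^{c_0N/4-1}$.

If $x>\gamma(r)$, then ${\cal N}_{\lfloor xN\rfloor}=0$ except on an event of exponentially small probability, and it never exceeds $2^{N+M}$. This proves the last assertion. ∎

### 5.2 Proof of Theorem 3.

We use Section 3 with $t=0$ and any fixed pattern, so that all optimal paths are competitors. Take $\delta=\delta_0$. Take $k$ large enough for Lemma 6, for (R) with exceptional fraction $1/100$, and to ensure $50\rho\le\varepsilon$. This time the bands have constant length $\ell=Bk$, where $B$ is large depending on $k$. Let $H=\lfloor N/\ell\rfloor$ be their number, and put $K=8SJ\ell$.

Given $J$ paths, call a band *crowded* if their windows in it are pairwise disjoint, have total length at most $K$, and satisfy ${\cal E}$. We first show that, with high probability, no $J$ paths have $H/4$ crowded bands.

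There are at most $(C\ell)^{JH}$ choices for all the windows, and at most $2^H$ choices of a set of bands. Fix such a choice. Say that two bands conflict if a window in one meets a window in the other. Two paths have at most $2H$ pairs of intersecting windows, so there are at most $J^2H$ conflicts.

By Turán's theorem a graph with $n$ vertices and $f$ edges has an independent set of size at least $n^2/(n+2f)$. Any set of at least $H/4$ bands thus contains at least $H/(36J^2)$ with no conflict among them. Their events ${\cal E}$ are independent. By Lemma 6(c), the probability that some $J$ paths have $H/4$ crowded bands is at most
$$(C\ell)^{JH}\,2^H\exp\big(-BH/(36J^2)\big).$$
For $B$ large this tends to $0$.

With probability at least $1-\varepsilon-o(1)$ the following properties hold as well.

i) At most a fraction $1/50$ of the sets ${\cal B}_b$ fail to be thin.

ii) Every optimal path is $\delta_0$-regular in all but a fraction $1/100$ of the $k$-blocks.

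iii) Every optimal path has a match in all but at most $H/(4J)$ bands.

The first follows from Lemma 6(a) and the second from (R). The third follows from (R) with block length $\ell$, since a regular block has positive weight.

On this event take any $J$ optimal paths. By i), ii) and Lemma 6(b), all but a fraction $1/32$ of their windows in the $k$-blocks of the $H$ bands are caught by thin sets. So in all but at most $H/16$ bands, at least half of these windows are caught. In all but at most $H/8$ bands the total length of the windows is at most $K$. In all but at most $H/4$ bands each of the $J$ paths has a match. Finally, fewer than $H/4$ bands are crowded.

At least $H/4$ bands escape all these exceptions. In each of them two of the windows must meet, since otherwise the band would be crowded. The two paths concerned then have matches $Q,Q'$ in that band with $\|Q-Q'\|_\infty\le2K$.

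Apply this to $J$ independent uniformly chosen LCSs. As in [1], let $P_1(Q)$ be the probability that a uniformly chosen LCS contains $Q$, so that $L\langle q\rangle=\sum_QP_1(Q)^2$. Taking the mean number of close pairs of matches, we find
$$\frac H4\le\binom J2\sum_{\|Q-Q'\|_\infty\le2K}P_1(Q)P_1(Q')\le\binom J2(4K+1)^2\,L\langle q\rangle .$$
Since $L\le N$ and $H\sim N/\ell$, this bounds $\langle q\rangle$ below by a positive constant. ∎

## 6. Concluding remarks.

Theorem 1 says more about the set of solutions than its size. The *LCS graph* of [1] has as vertices the matches that belong to some LCS, two of them being joined when they are successive in an LCS. By (1) and Theorem 1, for $1/S<r<S$ this graph contains, with high probability, a linear number of disjoint translates of the LCS graph of any given pair $(u,v)$.

For example, the pair $(0^n,0)$ shows that for every $n$ a positive fraction of the ranks carry at least $n$ LCS matches. The pair $(01,10)$ shows that the number of zeros in an LCS varies over a range of order $N$. This makes rigorous the example of non-uniqueness proposed in [13]. The pair $(00,0)$ shows that optimal alignments are exponentially numerous for every $0\le\theta<1$, and in particular for the edit distance.

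The restriction on $r$ in Theorem 1 is necessary. If $r\ge S$, then $W=N-o(N)$ with high probability by Lemma 2. Each copy of $(0,1)$ has weight at least $1-\theta$ below the number of letters of $X$ it spans. An optimal path therefore contains only $o(N)$ disjoint copies. The case $r\le1/S$ is symmetric.

The constants obtained here are positive but very small. The simulations of [1] indicate that $N^{-1}\ln{\cal N}_{LCS}$ converges, to about $0.246$ for uniform binary strings of equal length, and that the overlap converges to a non-random value. We have not proved either convergence. Our results show that the entropy per letter stays away from zero and that the mean overlap stays away from zero and one.
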